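# Parallel Clique Percolation on Static and Dynamic Graphs with Polynomial Work per Maximal Clique

Claude

*Autonomous unpublished manuscript*

## Abstract

Clique percolation groups the $k$-cliques of a graph into overlapping communities, and is a principal use of maximal clique enumeration. Existing algorithms either list $k$-cliques or, in the worst case, compare quadratically many pairs of maximal cliques. We show that neither is necessary. Consider a graph with $n$ vertices, $N$ maximal cliques, degeneracy $d$ and maximum degree $\Delta$.

1. The maximal cliques can be linked by a graph of degree at most $2n$ in which any two are joined by a path of cliques containing their intersection. This extends clique trees from chordal graphs to all graphs.
2. The communities for all $k$ together can be computed deterministically with work $N\cdot\mathrm{poly}(d,\log(n+N))$ and depth $\mathrm{polylog}(n+N)$.
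3. A structure answering same-community queries for all $k$ can be maintained under arbitrary batches of edge insertions and deletions. For an update sequence fixed in advance, the expected amortized work is $\mathrm{poly}(\Delta,\log(n+N))$ per maximal clique that appears or disappears. The depth per batch is $\mathrm{polylog}(n+N)$ with high probability. Here $N$ is the maximum over the sequence.

## 1 Introduction

We study clique percolation, introduced by Palla et al. [22]. Two cliques on $k$ vertices are adjacent if they share $k-1$ vertices, and a *$k$-community* is a connected class of $k$-cliques. The vertex sets of different communities may overlap. As $k$ varies, the communities form a hierarchy.

Das, Sanei-Mehri and Tirthapura [8] give parallel algorithms for maximal clique enumeration (MCE) on static and dynamic graphs. Three of their motivating applications are instances of clique percolation: finding protein groups [22], searching for overlapping communities [27], and tracking communities in a changing network [10]. In these applications enumeration is only the first step, since one must then determine how the cliques overlap.

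The second step has had the worse bound. Enumeration takes polynomial time per maximal clique [26], whereas the standard overlap computation examines all pairs. The Orkut graph, whose maximal cliques are listed in under half an hour in [8], has more than $2\cdot10^{18}$ pairs. Working with $k$-cliques avoids the comparisons, but one maximal clique can contain exponentially many $k$-cliques. Reid et al. [24] identify both costs as obstacles to clique percolation.

Dynamic graphs add a further difficulty. An update may change only a few maximal cliques, each of which overlaps exponentially many others. A deletion may also split a community. Knowing which cliques changed therefore does not immediately give a fast update of the communities.

### 1.1 Our Contributions

Let $M\le d+1$ be the size of a maximum clique, and let $L\le MN$ be the sum of the sizes of the maximal cliques. The notation $\tilde O$ hides factors polynomial in $\log(n+N)$.

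**Sparse Overlap Structure:** Call a nonempty clique a *junction* if its common neighborhood is disconnected. We show that junctions account for all connectivity among overlapping maximal cliques. We also show that each junction inside a maximal clique $K$ is the set of neighbors in $K$ of a single vertex. So at most $n$ of the $2^{|K|}$ subsets of $K$ matter. This gives every graph an analogue of a clique tree, with degree at most $2n$ and the minimum possible number of edges (Theorem 3).

**Static Parallel Algorithms:** Given the maximal cliques, we compute the communities for all $k$ with work $\tilde O(\min\{\Delta,d^2\}L)$. Given only the graph, the work is $\tilde O(d^3L)$ (Theorem 4). To our knowledge, no earlier algorithm, even a sequential one, has running time $N^{2-\varepsilon}\,\mathrm{poly}(n)$ for a fixed $\varepsilon>0$.

**Fully Dynamic Parallel Algorithm:** Let $\Lambda$ be the set of maximal cliques that appear or disappear in a batch, and let $\|\Lambda\|$ be the sum of their sizes. We repair the overlap structure deterministically with $O(\Delta^2\|\Lambda\|)$ edge changes, however many cliques overlap those of $\Lambda$. Combined with dynamic connectivity, this maintains same-community queries for all $k$ (Theorem 5). To our knowledge, it is the first change-sensitive algorithm for clique percolation.

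**Table 1.** Work of our algorithms. Each has depth $\mathrm{polylog}(n+N)$. The static bounds are deterministic. The dynamic bounds assume an update sequence fixed in advance. Their work is expected and amortized, and their depth holds with high probability.

| Algorithm | Type | Given the cliques, or $\Lambda$ | Including enumeration |
|---|---|---|---|
| ParKeys | Static | $\tilde O(\Delta L)$ | $\tilde O((\Delta+d^3)L)$ |
| ParCPM | Static | $\tilde O(d^2L)$ | $\tilde O(d^3L)$ |
| ParDynCPM | Dynamic | $\tilde O(M\Delta^3\lVert\Lambda\rVert)$ | $\tilde O(\Delta^5\lVert\Lambda\rVert)$ |

**Roadmap.** Section 2 reviews earlier work and Section 3 fixes notation. Sections 4 and 5 treat static and dynamic graphs. Section 6 gives tight examples and an extension, and Section 7 concludes. Appendix A supplies the enumeration subroutines for the last column of Table 1.

## 2 Related Work

**Static Clique Percolation:** Palla et al. [22] use the overlap matrix of the maximal cliques. Reid et al. [24] reduce the number of overlap tests in practice, Gregori et al. [15] distribute them among processors, and Yuan et al. [27] compress the overlap graph into an index. Ito et al. [17] use the overlap graph to decide clique reconfiguration in graphs with few maximal cliques. Kumpula et al. [19] and Baudin et al. [2] instead apply union–find to a list of all $k$-cliques.

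**Dynamic Clique Percolation:** Duan et al. [10] and Boudebza et al. [5] update communities locally, and Baudin et al. [3] treat link streams. We know of no bound for these methods in terms of $\Lambda$. Change-sensitive algorithms for the maximal cliques themselves are due to Das, Svendsen and Tirthapura [9], and were parallelized in [8].

**Enumeration:** The step from a maximal clique $K$ to one containing $z$ and its neighbors in $K$ comes from Tsukiyama et al. [26]. Lawler et al. [20] generalized it to hereditary families. Pivot-based enumeration, on which [8] builds, is not output-polynomial [18]. Dahlhaus and Karpinski [7] enumerate in depth $O(\log^3(nN))$ with $O(N^6n^2)$ processors. We borrow per-vertex subproblems from [12, 8], a parallel vertex ordering from [14], and the use of clique suffixes from Manoussakis [21].

**Clique Trees:** Junctions play the role that minimal separators play in clique trees of chordal graphs [4]. Ibarra [16] maintains such trees while a graph stays chordal. The edge count in Theorem 3 parallels the formula for first syzygies in terms of links of faces [11]. What our algorithms need in addition is that junctions are few, easy to find, and change locally.

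## 3 Preliminaries

Graphs are simple and undirected, and we take $d,\Delta\ge1$ in all bounds. Write $\Gamma(v)$ for the neighborhood of $v$, and $\Gamma(S)=\bigcap_{v\in S}\Gamma(v)$ for nonempty $S$. Let $\mathcal C(G)$ be the set of maximal cliques. Since $n\le L$, the graph has at most $dL$ edges. We abbreviate $S\cup\{z\}$ to $S+z$.

**Communities and Maximal Cliques:** Fix $k\ge2$. All $k$-subsets of a maximal clique $K$ with $|K|\ge k$ lie in one $k$-community, which we call the community of $K$.

Two such cliques have the same community exactly when they are joined by a sequence of distinct maximal cliques with consecutive overlaps of size at least $k-1$ [22]. Indeed, such an overlap is a proper subset of both cliques, so they contain adjacent $k$-cliques. Conversely, extending two adjacent $k$-cliques to maximal cliques preserves their overlap.

The static problem is to label each maximal clique $K$ with its community for every $2\le k\le|K|$. Sorting then gives the vertex sets of all communities with further work $\tilde O(ML)$, which is within all our static bounds.

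**Parallel Cost Model:** We measure work and depth on a CRCW PRAM. *Polylogarithmic* always means polynomial in $\log(n+N)$. Since $N\le2^n$, such factors are polynomial in $n$. We use the following published results.

**Theorem 1** ([6, 25, 23, 13]). *Sorting, connected components, batched dictionary operations, and finding one maximal independent set have deterministic parallel algorithms with polylogarithmic depth. Their work is linear in the input or batch size, up to polylogarithmic factors.*

By complementation, one maximal clique of an $s$-vertex graph can be found with work $\tilde O(s^2)$. In particular, any nonempty clique can be extended to a maximal one with work $\tilde O(\Delta^2)$.

**Theorem 2** ([1]). *Connectivity in an initially edgeless graph on $\nu$ nodes can be maintained under batches of edge insertions and deletions fixed in advance. The expected amortized work is $O(\log^2\nu)$ per edge, and the depth is $O(\log^3\nu)$ per batch with high probability. A query takes $O(\log\nu)$ expected work.*

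## 4 Parallel Clique Percolation on a Static Graph

We first identify the overlaps that matter. They lead to a short algorithm, ParKeys. We then use a vertex ranking to remove the dependence on the maximum degree.

### 4.1 Junctions

The *branches* of a nonempty clique $S$ are the connected components of $G[\Gamma(S)]$. Let $c(S)$ be their number, so that $S$ is a junction when $c(S)\ge2$. If $K\supsetneq S$ is a maximal clique, then $K\setminus S$ lies in one branch, and we say that $K$ *belongs* to that branch. Every branch has a maximal clique belonging to it.

**Lemma 1.** *Let $J$ be a junction contained in a maximal clique $K$. If $z$ lies in a branch of $J$ to which $K$ does not belong, then $J=K\cap\Gamma(z)$. Consequently, with sums over junctions and for every $v\in K$,*

$$\sum_{J\subseteq K}(c(J)-1)\le\min\{n,M\Delta\},\qquad \sum_{v\in J\subseteq K}(c(J)-1)\le\Delta .$$

*Proof.* The vertex $z$ is adjacent to all of $J$. It has no neighbor in $K\setminus J$, because that set lies in another branch. Hence $J=K\cap\Gamma(z)$.

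For each junction $J\subseteq K$, choose one vertex from each of the $c(J)-1$ branches to which $K$ does not belong. A chosen vertex determines its junction and its branch, so the chosen vertices are distinct. Each has a neighbor in $K$, and those chosen for junctions containing $v$ are neighbors of $v$. ∎

A *key graph* $Q$ is a bipartite graph between $\mathcal C(G)$ and a collection of nonempty vertex sets, called keys, in which every edge $(J,K)$ satisfies $J\subsetneq K$. It is *covering* if, for every junction $J$ and every branch of $J$, it has an edge from $J$ to a clique belonging to that branch. Let $Q_k$ be the subgraph induced by the maximal cliques of size at least $k$ and the keys of size at least $k-1$.

**Lemma 2.** *Let $Q$ be a covering key graph and $S$ a nonempty clique. Any two maximal cliques containing $S$ are joined in $Q$ by a path all of whose nodes contain $S$.*

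*Proof.* Call such a path an $S$-path. We use downward induction on $|S|$. If $S$ is maximal, only one maximal clique contains it.

Otherwise, for $w\in\Gamma(S)$ let $\mathcal C_w$ be the set of maximal cliques containing $S+w$. These sets cover the maximal cliques containing $S$. By induction, any two members of $\mathcal C_w$ are joined by an $S$-path.

If $w,w'\in\Gamma(S)$ are adjacent, then $S+w+w'$ is a clique, so $\mathcal C_w$ and $\mathcal C_{w'}$ intersect. Hence any two maximal cliques belonging to the same branch are joined by an $S$-path. If there are several branches, then $S$ is a junction, and the key $S$ has a neighbor belonging to each of them. ∎

**Corollary 1.** *If $Q$ is covering, two maximal cliques of size at least $k$ have the same $k$-community if and only if they are connected in $Q_k$.*

*Proof.* Two cliques with a common key in $Q_k$ share at least $k-1$ vertices. Conversely, let distinct maximal cliques $K,K'$ share at least $k-1$ vertices, and apply Lemma 2 with $S=K\cap K'$. The keys on the path have size at least $k-1$, and each clique on it properly contains one of those keys. So the path lies in $Q_k$. ∎

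A *junction graph* is a covering key graph whose keys are exactly the junctions, with exactly one edge for each branch. The clique at the end of that edge is the *representative* of the branch.

A graph on $\mathcal C(G)$ has the *clique-intersection property* if, for each nonempty clique $S$, the maximal cliques containing $S$ induce a connected subgraph.

**Theorem 3.** *For every graph $G$, there is a graph on $\mathcal C(G)$ with the clique-intersection property, maximum degree at most $2\min\{n,M\Delta\}$, and exactly $\sum_J(c(J)-1)$ edges, where $J$ ranges over junctions. No graph with this property has fewer edges.*

*Proof.* Take a junction graph, and replace each junction by a path through its representatives. Lemma 2 gives the property. Each junction contributes at most two edges at a clique, so Lemma 1 gives the degree bound. There are at most $\sum_J(c(J)-1)$ edges.

In any graph with the property, the cliques containing $J$ induce a connected subgraph. At least $c(J)-1$ edges of this subgraph therefore join cliques belonging to different branches of $J$. The ends of such an edge intersect in exactly $J$, so no edge is counted for two junctions. ∎

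A connected chordal graph admits a tree with the clique-intersection property [4]. For such a graph, Theorem 3 therefore produces a clique tree.

### 4.2 Algorithm ParKeys

By Lemma 1, a static algorithm need not recognize the junctions. Each maximal clique can emit all of its candidates, and sorting brings equal keys together.

```
Algorithm 1: ParKeys(G, C(G))
1  for each K in C(G) and each z outside K with a neighbor in K, in parallel:
2      add the edge (K ∩ Γ(z), K) to Q
3  identify equal keys by sorting
4  for k = 2, ..., M in parallel: label the components of Q_k
```

**Lemma 3.** *ParKeys computes the communities for all $k$ with work $\tilde O(\Delta L)$ and polylogarithmic depth.*

*Proof.* Each key is a proper subset of its clique, by maximality. By Lemma 1, every junction is joined to every maximal clique containing it. Thus $Q$ is covering, and Corollary 1 gives correctness.

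Let $W$ be the sum of $|J|$ over the emitted edges $(J,K)$. Group the keys by size and sort each group lexicographically. This takes work $\tilde O(W)$. An edge $(J,K)$ occurs in $|J|$ of the graphs $Q_k$, and a clique $K$ occurs in $|K|-1$ of them. So Lines 3 and 4 take work $\tilde O(W+L)$.

To form the keys, list and sort the triples $(K,z,v)$ with $v\in K$ and $z\in\Gamma(v)\setminus K$, writing $K$ as an identifier. There are $W\le\Delta L$ triples. Theorem 1 bounds the depth of every step. ∎

### 4.3 Algorithm ParCPM

A vertex of high degree makes ParKeys expensive for every clique containing it. We avoid this by ranking the vertices.

In each round, remove all vertices whose degree is at most twice the current average degree. At least half of the vertices go, and each has at most $4d$ remaining neighbors. Order the vertices by round, breaking ties arbitrarily. The set $\Gamma^+(v)$ of neighbors after $v$ then has size at most $4d$.

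For a clique $K$ and $v\in K$, the *tail* $K_v$ consists of $v$ and the vertices of $K$ after $v$. A clique $Y$ with first vertex $v$ is *closed* if $\Gamma(Y)\cap\Gamma^+(v)=\emptyset$. If $Y$ is closed, then $K_v=Y$ for every maximal clique $K\supseteq Y$, since any further vertex of $K_v$ would lie in that intersection.

Let $T$ be a table that maps each tail of a maximal clique to one maximal clique having that tail. In particular, $T$ is defined on all closed cliques.

```
Algorithm 2: ParCPM(G, C(G))
1  rank the vertices and build T
2  for each K in C(G) and each v in K, in parallel:
3      Y ← K_v;  emit (Y, K)
4      for each z in Γ⁺(v) \ K in parallel: emit (Y ∩ Γ(z), K)
5      Y* ← Y ∪ (a maximal clique of G[Γ(Y) ∩ Γ⁺(v)], possibly empty)
6      emit (Y, T(Y*))
7  let Q consist of the emitted pairs (J, K) with J ≠ K
8  identify equal keys and label the components of every Q_k
```

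The clique $Y^*$ is closed, so Line 6 is well defined.

**Lemma 4.** *The graph built by ParCPM is a covering key graph.*

*Proof.* Every retained key is a nonempty proper subset of its clique. Let $J$ be a junction with first vertex $v$, and let $C$ be a branch of $J$. Call a branch *late* if it contains a vertex after $v$. At least one of three cases applies.

*(a) $C$ is not late.* Any maximal clique $K$ belonging to $C$ has $K_v=J$. Line 3 emits $(J,K)$.

*(b) Another branch is late.* Choose a vertex $z$ after $v$ in that branch, and any $K$ belonging to $C$. Then $z\in\Gamma^+(v)\setminus K$ and $J\subseteq K_v$. Lemma 1 gives $K_v\cap\Gamma(z)=J$, so Line 4 emits $(J,K)$.

*(c) $C$ is the only late branch.* Choose $K$ belonging to another branch, so that $K_v=J$. The set $\Gamma(J)\cap\Gamma^+(v)$ is nonempty and lies in $C$. In the iteration for $(K,v)$, the set $Y^*\setminus J$ is therefore a nonempty subset of $C$. Hence $T(Y^*)$ belongs to $C$, and Line 6 joins it to $J$. ∎

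**Theorem 4.** *Given $G$ and $\mathcal C(G)$, the $k$-communities for all $k\ge2$ can be computed deterministically with work $\tilde O(\min\{\Delta,d^2\}L)$ and depth $\mathrm{polylog}(n+N)$. Given only $G$, the same holds with work $\tilde O(d^3L)$.*

*Proof.* Lemma 3 gives the bound involving $\Delta$. ParCPM is correct by Lemma 4 and Corollary 1.

The ranking takes $O(\log n)$ rounds on at most $dL$ edges. The table $T$ is obtained by sorting $L$ tails of size at most $M\le d+1$. Each of the $L$ iterations takes work $\tilde O(d^2)$, using binary search for adjacency tests. Each emits at most $4d+2$ keys of size at most $M$. Thus $W=O(d^2L)$, and Line 8 is bounded as in Lemma 3. All steps have polylogarithmic depth.

If $\mathcal C(G)$ is not given, Lemma 9 in the appendix computes it with work $\tilde O(d^3L)$. ∎

## 5 Parallel Clique Percolation on a Dynamic Graph

Suppose a batch of insertions and deletions turns $G$ into $G'$ on the same vertex set. Let

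$$\Lambda=\mathcal C(G)\,\triangle\,\mathcal C(G'),\qquad \|\Lambda\|=\sum_{K\in\Lambda}|K|.$$

In this section, $\Delta$ is the maximum degree of $G\cup G'$, and $M$ is the largest clique size in $G$ or $G'$. The number $N$ is the largest number of maximal cliques during the update sequence. We first assume that $\Lambda$ is supplied, for example by the algorithm ParIMCE of [8].

The key graphs of Section 4 are unsuitable for updates. Changing one edge at $z$ can alter $K\cap\Gamma(z)$ for many cliques $K$ outside $\Lambda$. We maintain a junction graph instead.

### 5.1 Parallel Enumeration of the Junctions in a Clique

**Lemma 5.** *Given a maximal clique $F$ and $v\in F$, one can list all junctions $J$ with $v\in J\subseteq F$, with a representative for each branch, using work $\tilde O(M\Delta^2)$ and polylogarithmic depth. There are at most $2\Delta$ branches in total.*

*Proof.* Put $Z=\Gamma(v)\setminus F$ and $t(z)=F\cap\Gamma(z)$ for $z\in Z$. If $v\in J\subsetneq F$, then

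$$\Gamma(J)=(F\setminus J)\cup\{z\in Z:t(z)\supseteq J\}.$$

A vertex with $t(z)\supsetneq J$ has a neighbor in $F\setminus J$, so it lies in the branch of $F$. A vertex with $t(z)=J$ has no such neighbor. The other branches of $J$ are therefore exactly those components of $G[\{z\in Z:t(z)=J\}]$ that have no edge to a vertex $u\in Z$ with $t(u)\supsetneq J$.

We find these branches for all $J$ at once. Compare $t(z)$ and $t(u)$ for every edge $zu$ within $Z$, with work $\tilde O(M\Delta^2)$. Compute the components of the graph on $Z$ that keeps the edges with $t(z)=t(u)$. Discard each component in which some vertex $z$ has a neighbor $u\in Z$ with $t(u)\supsetneq t(z)$.

Each surviving component $C$ is a branch of the junction $J=t(z)$, $z\in C$. A maximal clique of $G[C]$, together with $J$, represents it. These cliques cost $\tilde O(\sum_C|C|^2)=\tilde O(\Delta^2)$ work in total. The remaining branch of each junction is represented by $F$.

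The count follows from Lemma 1, since $c(J)\le2(c(J)-1)$. ∎

### 5.2 Locating the Affected Junctions

Call a nonempty set *touched* if it lies in a member of $\Lambda$. An untouched set lies in the same maximal cliques in both graphs, and hence in the same cliques. So an untouched junction of either graph is a junction of both, with the same branches, and its representatives remain valid.

A touched junction of $G'$ need not lie in any new maximal clique. A deletion can disconnect its common neighborhood while every remaining maximal clique containing it is unchanged. We show that one exchange step away from $\Lambda$ is enough to find it.

Define a collection $\mathcal P$ of pairs as follows. For each $K\in\Lambda$, let $H_K\in\{G,G'\}$ be the graph in which $K$ is a maximal clique. For each $v\in K$, include

- the pair $(K,v)$;
- for each $z\in\Gamma_{H_K}(v)\setminus K$, one pair $(F,v)$, where $F$ is any maximal clique of $H_K$ containing $(K\cap\Gamma_{H_K}(z))+z$.

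If $\lambda_v$ members of $\Lambda$ contain $v$, then at most $(\Delta+1)\lambda_v$ pairs have second entry $v$. Hence $|\mathcal P|\le(\Delta+1)\|\Lambda\|$.

**Lemma 6.** *Let $S$ be a touched clique of $H\in\{G,G'\}$, and let $v\in S$. There is a pair $(F,v)\in\mathcal P$ with $S\subseteq F$ and $F\in\mathcal C(H)$.*

*Proof.* Extend $S$ to $D\in\mathcal C(H)$. If $D\in\Lambda$, take $F=D$.

Otherwise $D$ is a maximal clique of both graphs. Among the members of $\Lambda$ containing $S$, choose $K$ with $|K\cap D|$ largest. Since $K$ and $D$ are distinct maximal cliques of $H_K$, there is a vertex $z\in D\setminus K$. In $H_K$ it is adjacent to all of $K\cap D$, including $v$.

The clique $F$ chosen for $(K,v,z)$ thus contains $(K\cap D)+z$. It contains $S$ and has a larger intersection with $D$ than $K$ has. By the choice of $K$, it is not in $\Lambda$. It is therefore a maximal clique of both graphs. ∎

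### 5.3 Algorithm ParDynCPM

```
Algorithm 3: ParDynCPM(G, G', Λ, Q)
Input:  a junction graph Q of G
Output: a junction graph of G'
1  construct P
2  for each (F, v) in P, in parallel:
3      if F is in C(G):  apply Lemma 5 in G,  adding the junctions to A
4      if F is in C(G'): apply Lemma 5 in G', adding the junctions to A'
5  keep one copy of each junction in A and in A'
6  delete from Q the junctions of A, their edges, and C(G) \ C(G')
7  insert C(G') \ C(G) and the junctions of A'
8  join each junction of A' to its representatives
```

**Lemma 7.** *ParDynCPM returns a junction graph of $G'$ and makes $O(\Delta^2\|\Lambda\|)$ node and edge changes. It is deterministic, with worst-case work $\tilde O(M\Delta^3\|\Lambda\|)$ and polylogarithmic depth.*

*Proof.* By Lemma 6, $A$ contains every touched junction of $G$, and $A'$ contains every touched junction of $G'$.

The two sets have the same untouched members. Indeed, suppose an untouched junction is reported from $(F,v)$ in one graph. Then $F\notin\Lambda$, so this pair is processed in both graphs, and the junction is reported in both.

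The junctions surviving Line 6 are thus exactly the junctions of $G'$ outside $A'$. They are untouched, so their edges remain valid. Lines 7 and 8 add every other junction of $G'$, with one edge per branch. The result is a junction graph of $G'$.

There are $O(\Delta\|\Lambda\|)$ pairs. Each takes work $\tilde O(\Delta^2)$ to construct and $\tilde O(M\Delta^2)$ to process, and accounts for $O(\Delta)$ changes. Cliques and junctions are kept in dictionaries indexed by their sorted vertex lists, at a cost of $\tilde O(M)$ per operation. Theorem 1 and Lemma 5 bound the depth. ∎

**Theorem 5.** *Start from an edgeless graph, with $\tilde O(n)$ work for initialization. Consider any sequence of batches of edge insertions and deletions that is fixed in advance. There is a data structure with the following guarantees.*

1. *A batch takes expected amortized work $\tilde O(M\Delta^3\|\Lambda\|)$ if $\Lambda$ is supplied, and $\tilde O(\Delta^5\|\Lambda\|)$ otherwise. Its depth is $\mathrm{polylog}(n+N)$ with high probability.*
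2. *For any $k\ge2$, whether two given $k$-cliques lie in the same $k$-community can be decided with expected work $\tilde O(\Delta^2)$.*

*Proof.* Maintain a junction graph $Q$ by ParDynCPM. If $\Lambda$ is not supplied, compute it by Lemma 10 in the appendix. Every changed edge lies in a member of $\Lambda$, so updating the sorted adjacency lists takes work $\tilde O(\Delta\|\Lambda\|)$.

Store the disjoint union of all graphs $Q_k$ in the structure of Theorem 2. Each node or edge of $Q$ occurs in at most $M$ of these graphs. By Lemma 7, a batch causes $O(M\Delta^2\|\Lambda\|)$ updates, and these do not depend on the random choices of the structure.

By Lemma 1 the union has at most $N\cdot\mathrm{poly}(n)$ nodes. Begin with capacity $n$ and reuse the identifiers of deleted nodes. When the capacity is exceeded, rebuild with twice the capacity currently needed. There are $O(\log(n+N))$ rebuilds, and each reinserts only edges that were inserted before. This adds one logarithmic factor to the amortized work.

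To answer a query, extend both $k$-cliques to maximal cliques, look them up, and test connectivity in $Q_k$. Corollary 1 gives correctness. ∎

## 6 Tightness and Extensions

We report no experiments. The following examples show which features of the bounds are necessary.

**Dependence on $N$ and $\Lambda$.** Take the complete $t$-partite graph with parts of size three, and replace each vertex by two adjacent twins. There are $N=3^t$ maximal cliques, each of size $2t$, and any two share at most $2t-2$ vertices. Hence there are $N$ communities for $k=2t$. The graph has $10^t>N^2$ cliques in all, counting the empty one, so listing cliques does not help here.

Now add two nonadjacent vertices $x,y$, each joined to all the other vertices. Inserting $xy$ gives $|\Lambda|=3^{t+1}$ and creates $|\Lambda|/3$ communities for $k=2t+2$.

**Density of the Overlap Structure.** Take a $q\times q$ array with $q\ge2$, and join two cells if they share a row or a column. Then $N=2q$ and $d=\Delta=2q-2$, and all $q^2$ vertices are junctions. By Theorem 3, the clique-intersection property can require $\Omega(dN)$ edges.

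No comparable upper bound holds for arbitrary set families. Choose $N$ random subsets of a set of size $n=\lceil20\log_2N\rceil$. A given pairwise intersection lies in a given third subset with probability $(7/8)^n=o(N^{-3})$. With probability tending to one this never happens, and all $\binom N2$ edges are needed.

**Other Dense Subgraphs.** The static result extends to any family satisfying the exchange condition of Lawler et al. [20].

**Corollary 2.** *Let $\mathcal I$ be a family of subsets of an $n$-set that is closed under taking subsets, and suppose its $N$ maximal members are given. Suppose that, for every maximal $K$ and $z\notin K$, the maximal sets $J\subseteq K$ with $J+z\in\mathcal I$ can be listed in time $\tau$. Then the classes of maximal members connected by overlaps of size at least $r$ can be computed, for all $r\ge1$ together, in sequential time $\tilde O(n\tau N)$.*

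*Proof.* Define the branches of $S\in\mathcal I$ using the graph on $\{w\notin S:S+w\in\mathcal I\}$ in which $ww'$ is an edge when $S+w+w'\in\mathcal I$. The proof of Lemma 2 applies unchanged.

Suppose $z$ lies in a branch of $J\subseteq K$ to which $K$ does not belong. Then $J+z\in\mathcal I$, while $J+w+z\notin\mathcal I$ for all $w\in K\setminus J$. So $J$ is listed for $(K,z)$. The nonempty listed sets therefore form a covering key graph with total key size $O(n\tau N)$. For each $r$, keep the keys of size at least $r$ and label components as in Lemma 3. ∎

For example, consider $s$-plexes, in which each vertex has at most $s-1$ non-neighbors other than itself. A set $J$ as above contains at most $s-1$ non-neighbors of $z$. By maximality, any neighbor of $z$ in $K\setminus J$ is a non-neighbor of one of these vertices, and $K$ contains at most $(s-1)^2$ such non-neighbors. So $\tau$ is polynomial in $n$ for fixed $s$.

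## 7 Conclusion

Junctions reduce the overlap structure of the maximal cliques to at most $n$ sets per clique, and they change only near the cliques that change. As a result, clique percolation needs only polynomial work per maximal clique, or per changed maximal clique under the assumptions of Theorem 5, and it parallelizes.

Two questions remain. (1) Can the maximum degree in Theorem 5 be replaced by the degeneracy for single-edge updates? (2) Our algorithms store all maximal cliques. Can the communities be computed in time $N\cdot\mathrm{poly}(n)$ with substantially less space?

## References

1. U. Acar, D. Anderson, G. Blelloch, L. Dhulipala. Parallel batch-dynamic graph connectivity. SPAA, 2019.
2. A. Baudin, M. Danisch, S. Kirgizov, C. Magnien, M. Ghanem. Clique percolation method: memory efficient almost exact communities. ADMA, 2021.
3. A. Baudin, L. Tabourier, C. Magnien. LSCPM: communities in massive real-world link streams by clique percolation method. arXiv:2308.10801.
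4. J. Blair, B. Peyton. An introduction to chordal graphs and clique trees. In *Graph Theory and Sparse Matrix Computation*, 1993.
5. S. Boudebza, R. Cazabet, F. Azouaou, O. Nouali. OLCPM: an online framework for detecting overlapping communities in dynamic social networks. arXiv:1804.03842.
6. R. Cole. Parallel merge sort. *SIAM J. Comput.*, 1988.
7. E. Dahlhaus, M. Karpinski. A fast parallel algorithm for computing all maximal cliques in a graph and the related problems. SWAT, 1988.
8. A. Das, S.-V. Sanei-Mehri, S. Tirthapura. Shared-memory parallel maximal clique enumeration from static and dynamic graphs. *ACM Trans. Parallel Comput.*, 2020. arXiv:2001.11433.
9. A. Das, M. Svendsen, S. Tirthapura. Incremental maintenance of maximal cliques in a dynamic graph. *VLDB J.*, 2019.
10. D. Duan, Y. Li, R. Li, Z. Lu. Incremental K-clique clustering in dynamic social networks. *Artif. Intell. Rev.*, 2012.
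11. J. Eagon, V. Reiner. Resolutions of Stanley–Reisner rings and Alexander duality. *J. Pure Appl. Algebra*, 1998.
12. D. Eppstein, M. Löffler, D. Strash. Listing all maximal cliques in sparse graphs in near-optimal time. ISAAC, 2010.
13. M. Goldberg, T. Spencer. Constructing a maximal independent set in parallel. *SIAM J. Discrete Math.*, 1989.
14. M. Goodrich, P. Pszona. External-memory network analysis algorithms for naturally sparse graphs. ESA, 2011.
15. E. Gregori, L. Lenzini, S. Mainardi. Parallel k-clique community detection on large-scale networks. *IEEE Trans. Parallel Distrib. Syst.*, 2013.
16. L. Ibarra. Fully dynamic algorithms for chordal graphs and split graphs. *ACM Trans. Algorithms*, 2008.
17. T. Ito, H. Ono, Y. Otachi. Reconfiguration of cliques in a graph. TAMC, 2015.
18. Y. Kobayashi, K. Kurita. On the output-sensitive complexity of Bron–Kerbosch algorithms. arXiv:2612.18083.
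19. J. Kumpula, M. Kivelä, K. Kaski, J. Saramäki. Sequential algorithm for fast clique percolation. *Phys. Rev. E*, 2008.
20. E. Lawler, J. Lenstra, A. Rinnooy Kan. Generating all maximal independent sets: NP-hardness and polynomial-time algorithms. *SIAM J. Comput.*, 1980.
21. G. Manoussakis. A new decomposition technique for maximal clique enumeration for sparse graphs. *Theor. Comput. Sci.*, 2019.
22. G. Palla, I. Derényi, I. Farkas, T. Vicsek. Uncovering the overlapping community structure of complex networks in nature and society. *Nature*, 2005.
23. W. Paul, U. Vishkin, H. Wagener. Parallel dictionaries on 2–3 trees. ICALP, 1983.
24. F. Reid, A. McDaid, N. Hurley. Percolation computation in complex networks. ASONAM, 2012. arXiv:1205.0038.
25. Y. Shiloach, U. Vishkin. An O(log n) parallel connectivity algorithm. *J. Algorithms*, 1982.
26. S. Tsukiyama, M. Ide, H. Ariyoshi, I. Shirakawa. A new algorithm for generating all the maximal independent sets. *SIAM J. Comput.*, 1977.
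27. L. Yuan, L. Qin, W. Zhang, L. Chang, J. Yang. Index-based densest clique percolation community search in networks. *IEEE Trans. Knowl. Data Eng.*, 2018.

## Appendix A: Enumeration Subroutines

Any enumeration algorithm can supply the input to Sections 4 and 5. The deterministic routines below make the last column of Table 1 self-contained. The first combines the exchange step of [26] with a standard sampling argument.

**Lemma 8.** *If a graph has $s$ vertices and $t$ maximal cliques, they can be listed with work $s^3t\cdot\mathrm{polylog}(s+t)$ and depth $\mathrm{polylog}(s+t)$.*

*Proof.* Let $f(K,z)$ be the maximal clique obtained by extending $(K\cap\Gamma(z))+z$ using Theorem 1. Run breadth-first search along the arcs $K\to f(K,z)$ from any maximal clique, removing duplicates by sorting. A round takes work $s^3t\cdot\mathrm{polylog}(s+t)$. It remains to bound the distance from a maximal clique $K$ to another one, $D$.

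Let $X=D\setminus K$, and call a maximal clique *bad* if it contains at most half of $X$. Draw $r=\lfloor\log_2t\rfloor+1$ independent uniform vertices of $X$. The probability that some bad clique contains all of them is at most $t2^{-r}<1$. So there is a choice that lies in no bad clique.

Follow the arcs for these $r$ vertices. A step with $z\in D$ adds $z$ and keeps every vertex of $D$ already present. The resulting clique contains $K\cap D$ and is not bad, so it misses fewer than $|X|/2$ vertices of $D$. After $O(\log s)$ such phases we reach $D$. ∎

**Lemma 9.** *$\mathcal C(G)$ can be computed with work $\tilde O(d^3L)$ and polylogarithmic depth.*

*Proof.* We use the decomposition of [21], with the ranking of Section 4.3. Apply Lemma 8 to $G[\Gamma^+(v)+v]$ for every $v$. This lists exactly the closed cliques. Each is a tail of a maximal clique, so there are at most $L$ of them.

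Every maximal clique is closed, and a closed clique is a tail of every maximal clique containing it. Hence a closed clique is maximal exactly when it is not a proper tail of another closed clique. Sorting all tails decides this with work $\tilde O(M^2L)$. ∎

**Lemma 10.** *Given the adjacency lists of $G$ and $G'$ and the list of changed edges, $\Lambda$ can be computed with work $\tilde O(\Delta^5\|\Lambda\|)$ and polylogarithmic depth.*

*Proof.* For each ordered pair $(x,y)$ such that $xy$ is a changed edge, let $H^*\in\{G,G'\}$ be the graph containing $xy$. For each $H\in\{G,G'\}$, put

$$U=\{y\}\cup\bigl(\Gamma_H(y)\cap(\Gamma_{H^*}(x)+x)\bigr).$$

List the maximal cliques of $H[U]$ by Lemma 8. Keep those that are maximal cliques of exactly one of $G$ and $G'$, and remove duplicates.

*Every member of $\Lambda$ is found.* Let $D\in\Lambda$ be maximal in $H$. If $D$ contains a changed edge $xy$, then $H^*=H$ and $D\subseteq U$. Otherwise $D$ is a non-maximal clique of the other graph, in which some vertex $x$ extends it. Since $D$ is maximal in $H$, some $y\in D$ is not adjacent to $x$ in $H$. Then $xy$ is a changed edge, and again $D\subseteq U$.

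*Few cliques are listed.* Let $C$ be a maximal clique of $H[U]$. It contains $y$. We claim that it is touched.

- If $H^*=H$, then $C$ also contains $x$, and so contains the changed edge $xy$.
- If $H^*\ne H$, then either $C$ contains a changed edge, or $C+x$ is a clique of $H^*$ containing $xy$.

A clique containing a changed edge extends to a member of $\Lambda$, which proves the claim.

By Lemma 6, $C\subseteq F$ for some $(F,y)\in\mathcal P$ with $F\in\mathcal C(H)$. Maximality in $H[U]$ gives $C=F\cap U$. Thus $H[U]$ has at most $(\Delta+1)\lambda_y$ maximal cliques.

Each $y$ has at most $\Delta$ choices of $x$, and $\sum_y\lambda_y=\|\Lambda\|$. So $O(\Delta^2\|\Lambda\|)$ cliques are listed in total. Since $|U|\le\Delta+1$, each costs work $\tilde O(\Delta^3)$ to list and test. All subproblems run in parallel. ∎
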